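\documentclass{article}
\usepackage{amsmath,amsthm,amsfonts}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\lr}{lrank}
\newcommand{\br}{\underline{R}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{\bf Decreasing the Subdiagonal Rank from Two to One Has the Arithmetic Exponent of Matrix Multiplication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Matrices whose subdiagonal blocks have rank one, such as Hessenberg matrices, are convenient for eigen-solving, but a step of the matrix sign iteration raises this rank to two. Pan asked for a similarity transformation that restores rank one in quadratic time. We prove that in exact arithmetic, with square roots and branching allowed, every such transformation of an $n\times n$ matrix takes $\Omega(n^\omega)$ operations, where $\omega$ is the exponent of matrix multiplication. This exponent is optimal, and quadratic time would imply that $\omega=2$. The bound holds even if the input has only two nonzero subdiagonals and only the characteristic polynomial must be preserved. It persists for outputs of order up to $(2-\delta)n$, for any fixed $\delta>0$, provided that the extra factor of the characteristic polynomial is output as well. The constant 2 is sharp. For triangular plus rank-two inputs, which form the generic case, we reach rank one at order $2n$ in $O(n^2)$ operations.
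\end{abstract}

\section{Introduction}

Consider a real $n\times n$ matrix $M=(m_{ab})$ and its {\em lower rank}
\begin{equation}\label{eqlr}
\lr(M)=\max_{1\le h<n}\ \rank\,(m_{ab})_{a>h,\ b\le h},
\end{equation}
that is, the maximal rank of its subdiagonal blocks. The entries above the diagonal are unrestricted. Hessenberg matrices have lower rank at most 1. Pan \cite[Section 5]{P14} approximates the real eigenvalues of a nonsymmetric matrix by repeating the step
\begin{equation}\label{eqstep}
M\ \rightarrow\ \tfrac12(M-M^{-1}),
\end{equation}
which can double the lower rank. In order to pay only $O(n^2)$ operations per step, he poses the challenge of decreasing the lower rank from 2 to 1 by a similarity transformation in quadratic time.

We determine the arithmetic exponent of this task. Every exact algorithm for it performs $\Omega(n^\omega)$ operations, where $\omega$ is the exponent of matrix multiplication, whereas $O(n^{\omega+\eta})$ operations suffice for every $\eta>0$ (Theorem \ref{thchal}). So the challenge cannot be met unless $\omega=2$. (The smallest upper bound on $\omega$ known to us is the value $9/4$ announced in \cite{O26}.) The transformation need not be orthogonal, need not be stable, and need not be output. The input can be a band matrix with two subdiagonals, and it is enough that the algorithm works on some open set of such inputs. We obtain the same bound for halving any even lower bandwidth up to $n/800$, for restoring the Hessenberg form after a rank-one update, and for any procedure that merges step (\ref{eqstep}) with the return to lower rank 1.

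All these bounds follow from Theorem \ref{thmain}. Roughly speaking, it states that decreasing the product of the order of a matrix and its lower rank by a constant factor costs a matrix multiplication, as long as the lower rank is a small fraction of the order. For the passage from rank 2 to rank 1 this product gives the exact threshold. Suppose that the output may have order $N\ge n$ and $N-n$ extra eigenvalues, whose polynomial is also output. Then, for triangular plus rank-two inputs, the exponent is $\omega$ for $N\le(2-\delta)n$ and any fixed $\delta>0$, but is 2 for $N=2n$ (Algorithm \ref{algdbl} and Theorem \ref{ththr}). Our lower bounds concern exact transformations. They do not cover reductions that are only accurate to a fixed precision.

The usual band reduction by plane rotations takes order $n^3$ operations on a nonsymmetric matrix with two subdiagonals. Quadratic time is known where the upper triangle is structured as well, e.g., for symmetric band matrices \cite{S68} and for real or unitary diagonal plus low rank matrices \cite{BR15}, \cite{GR16}. Lower bounds in terms of matrix multiplication are known for the determinant \cite{BS83}, \cite[Chapter 16]{BCS97}, for eigenvectors \cite[Appendix A]{DLSW25}, and for the verification of real matrix products \cite{C26}. Closest to ours is the paper \cite{BKL91}, which treats problems having many correct answers, such as computing a kernel basis or diagonalizing a quadratic form. There the input is a general or general symmetric matrix and the output includes a basis or a transformation.

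For a general matrix $M$ the hardness of computing a similar Hessenberg matrix $H$ is easy to see. One obtains $\tr M^3=\tr H^3$ from $H$ in $O(n)$ operations and then obtains $M^2$ by \cite{BS83}. This argument fails for a matrix with two subdiagonals, because there $\tr M^3$ costs $O(n)$ operations already. Likewise a value of the characteristic polynomial costs $O(n^2)$ operations both before and after the transformation. We know of no earlier lower bound for Pan's task beyond the trivial quadratic one.

Our proof does not compute anything from the output. We expand the logarithm of the characteristic polynomial at $j$ points to the third order, once in terms of the input and once in terms of the output. For an output of order $N$ and lower rank $t$, about $jtN$ linear constraints leave only one product of three linear forms per operation of the algorithm. For an input of lower rank $s$, the same cubic form contains a large matrix product, and one needs almost $jsn$ constraints to destroy it. We borrow three tools. Theorem \ref{thtay} is a variant of Strassen's truncation of power series \cite{S73}. In Theorem \ref{thsub} we move a subspace to a staircase position by means of a Borel group, as in the border substitution method of Landsberg and Micha{\l}ek \cite{LM16}. Algorithm \ref{algdbl} uses the series connection of linear systems (cf.\ \cite{K80}).

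We write $\chi_M(w)=\det(wI-M)$. The vectors ${\bf e}_1,\dots,{\bf e}_n$ are the columns of $I=I_n$. $Z=Z_n$ is the down-shift matrix, with ones on the first subdiagonal and zeros elsewhere. $\mathcal N_n$ is the space of strictly upper triangular complex $n\times n$ matrices.

\section{Some Basic Results for Algebraic Computations}

\subsection{The Model and the Cost of Matrix Multiplication}

An {\em algorithm} is a finite computation tree over the reals. It can form linear combinations, use arbitrary real constants, and branch on signs, all for free. Its {\em cost} is the maximal number of multiplications, divisions, and square roots on a path. A complex output is given by its real and imaginary parts. A lower bound on the cost is also a lower bound on the number of all operations.

Let $\br(k)$ denote the complex border rank of the trilinear form $\tr(PYQ)$ in three $k\times k$ matrices. This is the least $r$ such that the form is a limit of sums of $r$ products $\lambda(P)\mu(Y)\nu(Q)$ of linear forms.

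\begin{theorem}\label{thbini} ({\em Border Rank and the Exponent}, see \cite{B80}, \cite[Chapter 15]{BCS97}.)
The exponent $\omega$ is the same over $\mathbb R$ and $\mathbb C$, and $\br(k)\ge k^\omega$ for all $k$.
\end{theorem}

\begin{theorem}\label{thtay} ({\em Taylor Expansion of an Algorithm}, cf.\ \cite{S73}.)
Let the input data of an algorithm of cost $L$ be polynomials in some real parameters, and let the algorithm be defined on a nonempty open set $\mathcal O$ of the parameters.

(i) There is a ball $\mathcal O'\subseteq\mathcal O$ on which the algorithm follows a single path and all its results are analytic functions.

(ii) Let the parameters range over an affine space through a point of $\mathcal O'$, with coordinates $X$ centered at this point, and suppose that the input data are affine in $X$. Expand every result as $f=f_0+f_1+f_2+\cdots$, where $f_i$ is homogeneous of degree $i$ in $X$. Then there are linear forms $\lambda_h,\mu_h$, $h=1,\dots,L$, such that $f_2$ and $f_3$ lie in the ideal $\mathcal I=(\lambda_1\mu_1,\dots,\lambda_L\mu_L)$ for all results $f$.
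\end{theorem}

\begin{proof}
(i) Descend the tree while shrinking a ball. The argument of a test or of a square root is analytic on the current ball. So it either vanishes identically or has a constant nonzero sign on a smaller ball. In both cases the outcome of the test is fixed, and the square root is analytic.

(ii) Apply induction along the path. The claim holds for the inputs and constants and is preserved by linear combinations. The equation $f=ab$ implies that
$$f_2=a_0b_2+a_2b_0+a_1b_1,\qquad f_3=a_0b_3+a_3b_0+a_1b_2+a_2b_1 .$$
Add the generator $a_1b_1$ to the ideal. This handles the multiplication $f=ab$. It also handles the division $a=f/b$, because we can solve these equations for $a_2$ and then for $a_3$, dividing by $b_0\ne0$. For a square root $a=b=\sqrt f$ that is not identically zero, do the same, dividing by $2a_0\neq 0$.
\end{proof}

\subsection{Cubic Forms That Are Cheap on a Subspace}

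\begin{definition}\label{defsig}
For a finite-dimensional complex space, $\Sigma(L,c)$ denotes the closure of the set of cubic forms
\begin{equation}\label{eqsig}
\sum_{h=1}^L\lambda_h\mu_h\nu_h+\sum_{i=1}^c\ell_iq_i,
\end{equation}
where the forms $\lambda_h,\mu_h,\nu_h,\ell_i$ are linear and the forms $q_i$ are quadratic.
\end{definition}

The forms (\ref{eqsig}) make up the image of a polynomial map. Hence their Euclidean and Zariski closures coincide, and $\Sigma(L,c)$ is defined by polynomial equations. Membership in $\Sigma(L,c)$ is preserved by scaling, by limits, and by all linear substitutions of the variables. A cubic form that vanishes on a subspace of codimension at most $c$ can be written as the second sum in (\ref{eqsig}).

\begin{theorem}\label{thgr} ({\em The Variety of Cheap Subspaces.})
Let $f\in\Sigma(L,c)$ be a form on a space of dimension at least $c$. Then the subspaces $\mathcal W$ of codimension $c$ such that $f|_{\mathcal W}\in\Sigma(L,0)$ form a nonempty Zariski closed subset of the Grassmannian.
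\end{theorem}

\begin{proof}
In a standard affine chart of the Grassmannian, $\mathcal W$ has a matrix basis $E_{\mathcal W}$ that is polynomial in the coordinates of the chart. The condition $f\circ E_{\mathcal W}\in\Sigma(L,0)$ is Zariski closed.

Next write $f=\lim f^{(i)}$ for forms $f^{(i)}$ of type (\ref{eqsig}). Each $f^{(i)}$ lies in $\Sigma(L,0)$ on some subspace $\mathcal W_i$ of codimension $c$. By compactness we can assume that $\mathcal W_i\to\mathcal W$. In a chart containing $\mathcal W$ we obtain $f\circ E_{\mathcal W}=\lim f^{(i)}\circ E_{\mathcal W_i}\in\Sigma(L,0)$.
\end{proof}

\subsection{Matrix Multiplication under Linear Constraints}

Define the cubic form
\begin{equation}\label{eqphi}
\Phi_{J,m}(P,Y,Q)=\tr(PYQ),\qquad P\in\mathbb C^{J\times m},\quad Y\in\mathcal N_m,\quad Q\in\mathbb C^{m\times J}.
\end{equation}
The $Jm$ constraints $P=0$ annihilate it. We show that, for $J$ small compared to $m$, a slightly smaller number of arbitrary linear constraints leaves it as hard as a large matrix product.

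\begin{theorem}\label{thsub} ({\em A Surviving Matrix Product.})
Let $1\le k\le\min\{J,m-J\}$ and
\begin{equation}\label{eqc}
c<(J-k+1)(m-J-k+1).
\end{equation}
If $\Phi_{J,m}\in\Sigma(L,c)$, then $\br(k)\le6L$.
\end{theorem}

\begin{proof}
The triples $(G_1,G_2,G_3)$ of nonsingular upper triangular matrices of orders $J,m,m$ form a connected solvable group. Its action
$$(P,Y,Q)\rightarrow(G_1PG_2^{-1},\ G_2YG_3^{-1},\ G_3QG_1^{-1})$$
preserves the space and the form in (\ref{eqphi}). Hence it preserves the nonempty projective variety of Theorem \ref{thgr}. By Borel's theorem \cite[Theorem 10.4]{B91}, a connected solvable linear algebraic group acting on a nonempty complex projective variety has a fixed point. So there is an invariant subspace $\mathcal W$ of codimension $c$ on which $\Phi_{J,m}$ lies in $\Sigma(L,0)$.

The diagonal triples act on the entries of $P$, $Y$, and $Q$ by pairwise distinct characters. Therefore $\mathcal W$ is a coordinate subspace, obtained by setting exactly $c$ entries to 0. Call the other entries {\em free}. Multiplication by upper triangular matrices can add a row to any row above it and a column to any column on its right. So all entries lying weakly above and to the right of a free entry of the same matrix are free.

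For $1\le l\le J-k+1$ and $1\le a\le m-J-k+1$, write $b=a+l+k-1$ and consider the three entries
$$P_{l+k-1,\,a},\qquad Y_{a+k-1,\,b},\qquad Q_{b+k-1,\,l}.$$
They are coordinates of our space because $a+k-1<b$ and $b+k-1\le m$. Each of them determines the pair $(l,a)$, and so these triples are disjoint. By (\ref{eqc}), some triple consists of free entries. The three $k\times k$ blocks having these entries as their southwestern corners are then free. Their row and column ranges are the intervals of length $k$ that begin at $(l,a)$, $(a,b)$, and $(b,l)$, respectively.

Set all other entries to 0. We obtain that the trace of the product of three independent $k\times k$ matrices lies in $\Sigma(L,0)$. Now keep only the part of each approximating form that is linear in each of the three matrices. A product $\lambda_h\mu_h\nu_h$ contributes at most $3!=6$ trilinear terms of rank one. Hence $\br(k)\le 6L$.
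\end{proof}

\section{Definitions and Auxiliary Results for Rank Structured Matrices}

\subsection{The Inputs and the Outputs}

\begin{definition}\label{deffor}
An {\em input format} is a polynomial map $\psi$ from real parameter vectors $y$ to real $n\times n$ matrices. An {\em input} is a pair $(y,T)$, where $T$ is any real upper triangular matrix. It represents the matrix $M=\psi(y)+T$. An algorithm can read $y$, $T$, and the entries of $M$ for free. We call $\psi$ an {\em $s$-format} if $Z^s$ is a limit of represented matrices.
\end{definition}

The following three $s$-formats represent matrices of lower rank at most $s$:
\begin{itemize}
\item[(a)] the {\em band format}, where $y$ fills the first $s$ subdiagonals;
\item[(b)] {\em triangular plus rank $s$}, where $M=T+UV^T$ and $U,V\in\mathbb R^{n\times s}$;
\item[(c)] {\em Hessenberg plus rank $s-1$}, for $s\ge2$.
\end{itemize}
Format (a) contains $Z^s$. For the other two, let $\tau\ne0$ and $1\le i\le h$. Below the diagonal, the matrix $Z^i(I-\tau Z^h)^{-1}$ agrees with the matrix whose $(a,b)$ entry is $\tau^{(a-b-i)/h}$ if $h$ divides $a-b-i$ and is 0 otherwise. The latter matrix has rank at most $h$ because its rows $a$ and $a+h$ are proportional. Hence format (b) contains $Z^s(I-\tau Z^s)^{-1}$, and format (c) contains $\tau^{-1}(Z(I-\tau Z^{s-1})^{-1}-Z)$. Both matrices tend to $Z^s$ as $\tau\to0$.

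We allow the output to be a matrix pencil and to have extra eigenvalues.

\begin{definition}\label{defrep}
An {\em $(N,t)$-representation} of a nonzero polynomial $\chi$ consists of two complex $N\times N$ matrices $A$ and $B$ and of the coefficients of a nonzero polynomial $g$ such that, for all $w$,
$$\lr(wB-A)\le t\qquad{\rm and}\qquad\det(wB-A)=g(w)\chi(w).$$
\end{definition}

In particular, a matrix $A$ that is similar to $M$ and has lower rank at most $t$ gives an $(n,t)$-representation of $\chi_M$, with $B=I$ and $g=1$.

\subsection{Perturbations of a Matrix of Small Lower Rank}

The next two theorems will be applied to the output.

\begin{theorem}\label{thlow} ({\em Freezing the Lower Triangle.})
Let $C=C_0+C_1+\cdots$ be an $N\times N$ matrix of convergent power series in $X$ such that $\lr(C)\le t$ for all small real $X$. Then the linear part $C_1(X)$ lies in $\mathcal N_N$ for all $X$ in a complex subspace of codimension at most $(2t+1)N$.
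\end{theorem}

\begin{proof}
Every matrix of lower rank at most $t$ has quasiseparable generators \cite{EG99}. This means that its entries for $a>b$ equal ${\bf p}_a^TS_{a-1}\cdots S_{b+1}{\bf q}_b$ for some vectors ${\bf p}_a,{\bf q}_b\in\mathbb C^t$ and $t\times t$ matrices $S_h$. If all $S_h$ are nonsingular, then these entries equal $({\bf p}_a^T\Pi_{a-1})(\Pi_b^{-1}{\bf q}_b)$, where $\Pi_h=S_h\cdots S_1$. So they agree with the entries of a product $UV^T$ for $U,V\in\mathbb C^{N\times t}$. Singular $S_h$ are limits of nonsingular ones. Therefore the lower triangles of all these matrices, with the diagonal included, lie in an algebraic variety of dimension at most $D=(2t+1)N$.

The relevant minors of $C$ vanish identically, and so $\lr(C)\le t$ for small complex $X$ too. Thus any $D+1$ entries of the lower triangle of $C$ satisfy a nontrivial polynomial equation. Their linear parts are linearly dependent, since otherwise their values would fill an open subset of $\mathbb C^{D+1}$. Hence the entries of the lower triangle of $C_1$ span a space of at most $D$ linear forms.
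\end{proof}

\begin{theorem}\label{thnil} ({\em Nilpotent Perturbations.})
Let $C_0$ be a nonsingular $N\times N$ matrix with $\lr(C_0)\le t$. Then the matrices $E\in\mathcal N_N$ such that $C_0^{-1}E\in\mathcal N_N$ form a subspace of codimension at most $t(N-1)$ in $\mathcal N_N$.
\end{theorem}

\begin{proof}
Let $\mathcal F_h$ be the span of ${\bf e}_1,\dots,{\bf e}_h$. Column $h+1$ of $E$ ranges over $\mathcal F_h$, and we require that it lie in $\mathcal F_h\cap C_0\mathcal F_h$. A vector ${\bf v}\in\mathcal F_h$ satisfies $C_0{\bf v}\in\mathcal F_h$ exactly when it is annihilated by the $h$th subdiagonal block of $C_0$. Hence the intersection has dimension at least $h-t$. This gives at most $t$ constraints for each $h=1,\dots,N-1$.
\end{proof}

\subsection{A Matrix Product Hidden in the Resolvents}

Fix distinct nonzero complex numbers $z_1,\dots,z_\rho$ and nonzero weights $\gamma_1,\dots,\gamma_\rho$. If no $z_i$ is an eigenvalue of $M$, define the cubic form
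\begin{equation}\label{eqf}
f_M(X)=\sum_{i=1}^{\rho}\gamma_i\tr\big(((z_iI-M)^{-1}X)^3\big),\qquad X\in\mathcal N_n .
\end{equation}
For $M=Z^s$ every point $z_i$ supplies $s$ rows of the matrix $P$ of (\ref{eqphi}).

\begin{theorem}\label{thext} ({\em Extraction of a Matrix Product.})
Let $J=\rho s$ and $m=n-2J-2s\ge1$. If $f_{Z^s}\in\Sigma(L,c)$, then $\Phi_{J,m}\in\Sigma(L,c+Js)$.
\end{theorem}

\begin{proof}
Write every index as $a=sa'+a''$, where $a'\ge0$ and $1\le a''\le s$. Let $F_i$ be the $n\times s$ matrix whose row $a$ is $z_i^{-a'-1}{\bf e}_{a''}^T$. Let $G_i$ be the $s\times n$ matrix whose column $b$ is $z_i^{b'}{\bf e}_{b''}$. The $(a,b)$ entry of $F_iG_i$ is $z_i^{(b-a)/s-1}$ if $s$ divides $b-a$ and is 0 otherwise. For $a\ge b$ this is also the entry of the lower triangular matrix $(z_iI-Z^s)^{-1}=\sum_{h\ge 0}z_i^{-h-1}Z^{sh}$. Hence
$$(z_iI-Z^s)^{-1}=F_iG_i-K_i,$$
where $(K_i)_{ab}=0$ for $b<a+s$ and $(K_i)_{a,a+s}=1$.

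Omit the subscript $i$. The matrix $KX$ is nilpotent, and so
$$\tr\big(((FG-K)X)^3\big)=\tr\big((GXF)^3\big)-3\tr(GXF\cdot GXKXF)+3\tr(GXKXKXF).$$
The first two terms lie in the ideal generated by the $s^2$ entries of $GXF$, which are linear forms. Since $\rho s^2=Js$, it follows that
$$\widetilde f(X)=\sum_{i=1}^{\rho}\gamma_i\tr(G_iXK_iXK_iXF_i)\in\Sigma(L,c+Js).$$

Define the index sets $\mathcal D=\{J+1,\dots,n-J\}$ and $\mathcal D_0=\{J+s+1,\dots,n-J-s\}$, so that $|\mathcal D_0|=m$. Substitute $X=X'+\tau X''+X'''$, where
\begin{itemize}
\item $X'$ is supported on the first $J$ rows and the columns in $\mathcal D$,
\item $X''$ is supported on $\mathcal D_0\times\mathcal D_0$, where it equals $Y\in\mathcal N_m$,
\item $X'''$ is supported on the rows in $\mathcal D$ and the last $J$ columns.
\end{itemize}
All three matrices vanish in their first $J$ columns and last $J$ rows, and $K_i$ is upper triangular. So $EK_iX'=0$ and $X'''K_iE=0$ whenever $E$ is one of the three. Therefore
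$$XK_iXK_iX=\tau\,(X'+\tau X'')K_iX''K_i(\tau X''+X''').$$
Divide $\widetilde f$ by $\tau$ and let $\tau\to0$. We obtain that $\Sigma(L,c+Js)$ contains the form
$$\sum_{i=1}^{\rho}\gamma_i\tr(G_iX'K_i\,X''\,K_iX'''F_i)=\tr(PYQ).$$
Here $P=P(X')$ is the $J\times m$ matrix whose $i$th block row consists of the columns $\mathcal D_0$ of $\gamma_iG_iX'K_i$. Likewise $Q=Q(X''')$ is the $m\times J$ matrix whose $i$th block column consists of the rows $\mathcal D_0$ of $K_iX'''F_i$.

It remains to show that the linear maps $X'\rightarrow P$ and $X'''\rightarrow Q$ are surjective, because then we can substitute their right inverses. Stack the first $J$ columns of $G_1,\dots,G_\rho$. This gives the Kronecker product of a nonsingular Vandermonde matrix and $I_s$. Hence the matrices $G_iX'$ range independently over all $s\times n$ matrices supported on the columns $\mathcal D$. The $\mathcal D\times\mathcal D_0$ submatrix of $K_i$ has full column rank, because its rows indexed by $\mathcal D_0-s$ form a unit triangular matrix. Thus $P$ is arbitrary.

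Similarly, place the last $J$ rows of $F_1,\dots,F_\rho$ side by side. Up to permutations this gives a direct sum of $s$ matrices $(z_i^{-h})_{h,i}$, with $\rho$ consecutive exponents $h$ in each, and these are nonsingular. The $\mathcal D_0\times\mathcal D$ submatrix of $K_i$ has full row rank, because its columns indexed by $\mathcal D_0+s$ form a unit triangular matrix. Thus $Q$ is arbitrary too.
\end{proof}

\section{Lower Bounds for Rank Reduction}

\subsection{The Main Theorem}

Let $\varphi=\varphi_1/\varphi_2$ for coprime real polynomials $\varphi_1$ and $\varphi_2$, and let $d=\max\{\deg\varphi_1,\deg\varphi_2\}\ge1$. Similarity transformations correspond to $\varphi(z)=z$ and $d=1$. Step (\ref{eqstep}) corresponds to $\varphi(z)=(z^2-1)/(2z)$ and $d=2$.

\begin{theorem}\label{thmain} ({\em The Cost of Decreasing Order Times Rank.})
Let $0<\epsilon<1$, and let positive integers $n,N,s,t$ satisfy
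$$tN\le(1-\epsilon)\,dsn\qquad{\rm and}\qquad ds\le\epsilon^2n/200.$$
Fix an $s$-format and a nonempty open set $\mathcal O$ of its inputs on which $\det\varphi_2(M)\ne0$. Suppose that an algorithm of cost $L$ computes an $(N,t)$-representation of $\chi_{\varphi(M)}$ for every input in $\mathcal O$. Then
$$L\ \ge\ \tfrac16\,\br(k)\ \ge\ \tfrac16\,k^\omega\qquad{\rm for}\quad k=\lceil\epsilon^2n/30\rceil .$$
\end{theorem}

\begin{proof}
Write $\sigma=ds$, $j=\lfloor\epsilon n/(6\sigma)\rfloor$, and $J=j\sigma$. Note that $j\ge2$.

{\em 1. The choice of the points.} Take the ball $\mathcal O'$ of Theorem \ref{thtay} and one input in it. For all but finitely many real $w$, the output satisfies $\det(wB-A)\ne0$ and the polynomial $w\varphi_2-\varphi_1$ has $d$ distinct nonzero roots. Fix $j$ distinct such values $w_1,\dots,w_j$. Shrink $\mathcal O'$ so that the matrices $C^{(l)}=w_lB-A$ are nonsingular throughout it.

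Let $z_1,\dots,z_\rho$, for $\rho=dj$, be all the roots of these $j$ polynomials. They are distinct, being the preimages of $w_1,\dots,w_j$ under $\varphi$. Choose nonzero real $\beta_1,\dots,\beta_j$ with sum 0, and write $\gamma_i=\beta_l$ if $\varphi(z_i)=w_l$. This defines the forms $f_M$ of (\ref{eqf}). By Definition \ref{defrep},
\begin{equation}\label{eqdet}
\det C^{(l)}\cdot\det\varphi_2(M)=\kappa_l\,g(w_l)\prod_{i:\ \varphi(z_i)=w_l}\det(z_iI-M),\qquad l=1,\dots,j,
\end{equation}
for nonzero constants $\kappa_l$. All factors here are nonzero on $\mathcal O'$.

{\em 2. The cubic terms.} Fix any input $(y,T)\in\mathcal O'$, representing a matrix $M$, and replace $T$ by $T+X$ for a strictly upper triangular $X$. The input data are affine in $X$. Let $\mathcal I$ be the ideal of Theorem \ref{thtay}, taken with complex coefficients. For a matrix power series $C=C_0+C_1+\cdots$ with nonsingular $C_0$, the cubic term of $\log(\det C/\det C_0)$ equals
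$$\tr(C_0^{-1}C_3)-\tr(C_0^{-1}C_1C_0^{-1}C_2)+\tfrac13\tr\big((C_0^{-1}C_1)^3\big).$$
For $C=C^{(l)}$ and for the $1\times1$ matrix $C=g(w_l)$, the first two terms lie in $\mathcal I$. For $C=z_iI-M-X$ they vanish.

Divide each equation (\ref{eqdet}) by its value at $X=0$, take logarithms, and sum with the weights $\beta_l$. The terms with $\det\varphi_2$ cancel. By comparing the cubic terms we obtain
\begin{equation}\label{eqcong}
f_M(X)\equiv\sum_{l=1}^j\beta_l\left(\Big(\frac{g(w_l)_1}{g(w_l)_0}\Big)^3-\tr\Big(\big((C^{(l)}_0)^{-1}C^{(l)}_1\big)^3\Big)\right)\pmod{\mathcal I}.
\end{equation}

{\em 3. Annihilation of the output terms.} Apply Theorem \ref{thlow} to $C^{(1)}$ and $C^{(2)}$. At most $2(2t+1)N\le6tN$ linear constraints on $X$ put $C_1^{(1)}$ and $C_1^{(2)}$ into $\mathcal N_N$. Every $C^{(l)}$ is a linear combination of $C^{(1)}$ and $C^{(2)}$ with constant coefficients, and so the same constraints put all $C_1^{(l)}$ into $\mathcal N_N$.

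For each $l$, Theorem \ref{thnil} gives at most $t(N-1)$ further constraints under which $(C_0^{(l)})^{-1}C_1^{(l)}$ is nilpotent. Add the single constraint $g(w_l)_1=0$. Now the right-hand side of (\ref{eqcong}) vanishes, and we have used at most $c_0=(j+6)tN$ constraints. Every cubic form in $\mathcal I$ is a sum $\sum_{h\le L}\lambda_h\mu_h\nu_h$. Therefore
$$f_M\in\Sigma(L,c_0)\qquad\mbox{for all inputs in }\mathcal O'.$$

{\em 4. Transition to $M=Z^s$.} The coefficients of $f_M$ are rational functions of $(y,T)$. They satisfy the polynomial equations of $\Sigma(L,c_0)$ on a ball, and hence at every input for which no $z_i$ is an eigenvalue of $M$. The matrix $Z^s$ is nilpotent and all $z_i$ are nonzero, and so $f_M$ is continuous in $M$ near $Z^s$. Definition \ref{deffor} now implies that $f_{Z^s}\in\Sigma(L,c_0)$. Since $\rho s=J$, Theorem \ref{thext} yields
$$\Phi_{J,m}\in\Sigma(L,c)\qquad{\rm for}\quad m=n-2J-2s\quad{\rm and}\quad c=(j+6)tN+Js .$$

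{\em 5. Counting the constraints.} The assumption $1\le\sigma\le\epsilon^2n/200$ implies that
$$0.16\,\epsilon n\le J\le\epsilon n/6\qquad{\rm and}\qquad k\le0.04\,\epsilon^2n .$$
In particular, $k<J$ and $k<m-J$. The assumption on $tN$ gives
$$c\le(1-\epsilon)Jn+6\sigma n+Js,$$
whereas
$$(J-k+1)(m-J-k+1)\ge(J-k)(n-3J-2s-k)\ge Jn-kn-J(3J+2s+k).$$
The latter bound exceeds the former one by
$$J(\epsilon n-3J)-6\sigma n-3sJ-k(n+J)\ \ge\ (0.08-0.03-0.0025-0.047)\,\epsilon^2n^2\ >\ 0 .$$
So (\ref{eqc}) holds, and Theorems \ref{thsub} and \ref{thbini} complete the proof.
\end{proof}

\begin{remark}\label{reopen} ({\rm Well Conditioned Inputs.})
The set $\mathcal O$ can be arbitrarily small. In the band format, e.g., it can be a neighborhood of a real block diagonal normal matrix with blocks of order 1 or 2, simple eigenvalues, and any feasible number of real ones. So the bound does not come from ill conditioned eigenvalues or from nonreal eigenvalues lying near the real axis.
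\end{remark}

\begin{remark}\label{rerand} ({\rm Randomization.})
The bound also holds for an algorithm that tosses a bounded number of coins, has cost at most $L$ for every outcome, and succeeds with a positive probability on every input in $\mathcal O$. Indeed, the success sets of the finitely many outcomes are semialgebraic and cover $\mathcal O$, and so one of them contains a ball in $\mathcal O$.
\end{remark}

\subsection{Similarity Transformations, Band Reduction, and the Sign Iteration}

\begin{theorem}\label{thchal} ({\em Four Tasks of Exponent $\omega$.})
Let $n\ge1600$. Every algorithm for any of the following tasks on $n\times n$ matrices has cost at least
$$\tfrac16\,\br(\lceil n/120\rceil)\ \ge\ \tfrac16\,(n/120)^\omega .$$

(i) Given a matrix of lower rank at most 2, compute a similar matrix of lower rank at most 1. The input can be restricted to the band format or to the triangular plus rank-two format.

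(ii) Given a matrix with $2t$ subdiagonals, where $1\le t\le n/1600$, compute a similar matrix of lower rank at most $t$.

(iii) Given a Hessenberg matrix $H$ and two vectors ${\bf u}$ and ${\bf v}$, compute a matrix of lower rank at most 1 similar to $H+{\bf u}{\bf v}^T$.

(iv) Given a nonsingular Hessenberg matrix $H$, compute a matrix of lower rank at most 1 similar to $\frac12(H-H^{-1})$.

The bound remains valid if the algorithm only works on a nonempty open set of inputs and if similarity is weakened to equality of the characteristic polynomials. Conversely, each task can be solved in $O(n^{\omega+\eta})$ arithmetic operations for every $\eta>0$.
\end{theorem}

\begin{proof}
Apply Theorem \ref{thmain} with $N=n$ and $\epsilon=1/2$. The triples $(d,s,t)$ are $(1,2,1)$, $(1,2t,t)$, $(1,2,1)$, and $(2,1,1)$, respectively. For the converse, form the matrix explicitly and compute its Frobenius normal form, which is a Hessenberg matrix. The deterministic algorithm of \cite{S01} does this within polylogarithmic factors of the cost of matrix multiplication.
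\end{proof}

Part (i) is the task posed in \cite{P14}. Since $\br(n)\le\lceil n/k\rceil^3\br(k)$, its solution in $O(n^2)$ operations would even imply that $\br(n)=O(n^2)$. As for part (iv), forming $H^{-1}$ explicitly includes triangular inversion, which is classically as hard as matrix multiplication \cite[Chapter 16]{BCS97}. Part (iv) shows that one cannot lower the exponent by skipping this matrix and going directly to a similar one of lower rank 1.

\subsection{From Lower Rank One to the Hessenberg Form}

If the output must be a Hessenberg matrix, then the task is hard even though the lower rank does not decrease.

\begin{theorem}\label{thhess} ({\em Hessenberg Reduction of a Triangular Plus Rank-One Matrix.})
Let $n\ge1600$. Suppose that an algorithm of cost $L$ computes a Hessenberg matrix $H$ with $\chi_H=\chi_M$ for all inputs $M=T+{\bf u}{\bf v}^T$ in a nonempty open set. Then $L\ge\frac16\br(\lceil n/120\rceil)$.
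\end{theorem}

\begin{proof}
Write $J=\lfloor n/9\rfloor$, $m=n-2J$, and $k=\lceil n/120\rceil$. Let $\widehat f_M(X)$ be the cubic term of $\tr((M+X)^{J+3})$ for $X\in\mathcal N_n$. At an input in the ball of Theorem \ref{thtay}, it equals the cubic term of $\tr(H^{J+3})$. Modulo $\mathcal I$, this is a sum of traces of products of $J$ factors $H_0$ and three factors $H_1$. Both $H_0$ and $H_1$ are Hessenberg matrices.

Require that $(H_1)_{ab}=0$ whenever $b-a\le J/3$. This takes at most $c=(\lfloor J/3\rfloor+2)n$ linear constraints and makes all the above products strictly upper triangular. Thus $\widehat f_M\in\Sigma(L,c)$ on a ball, and hence for all inputs, because $\widehat f_M$ is polynomial in the input. Choose
$$M=\diag(Z_J^T,\ O_{m\times m},\ Z_J^T)+{\bf e}_n{\bf e}_1^T,\qquad
X=\begin{pmatrix}0&P&0\\0&Y&Q\\0&0&0\end{pmatrix},\quad Y\in\mathcal N_m .$$

Expand the trace as a sum over closed walks, with an arc $a\to b$ for each entry $(a,b)$ of $M+X$. The only arc that does not increase the index is $n\to1$, and every path from 1 to $n$ uses an arc of $P$ and an arc of $Q$. So a closed walk of degree 3 in $X$ uses the arc $n\to1$ once and uses one arc of each of $P$, $Y$, and $Q$. If these lie in row $l$ of $P$ and column $l'$ of $Q$, then the walk has length $(l-1)+3+(J-l')+1$. This equals $J+3$ exactly when $l=l'$. Each such cycle has $J+3$ starting points, and so $\widehat f_M(X)=(J+3)\Phi_{J,m}(P,Y,Q)$.

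Finally, $c<0.04\,n^2$, $J-k+1>0.1\,n$, and $m-J-k+1>0.65\,n$. Hence Theorem \ref{thsub} applies.
\end{proof}

\section{Rank Reduction in Quadratic Time at the Doubled Order}

For $d=1$, $s=2$, and $t=1$, Theorem \ref{thmain} stops just short of the order $N=2n$. At this order the problem becomes easy. Let $\Pi$ denote the $n\times n$ permutation matrix that reverses the order of the coordinates.

\begin{algorithm}\label{algdbl} {\rm Decreasing the lower rank by doubling the order.}
\begin{description}
\item[{\normalfont\scshape Input:}] an upper triangular $n\times n$ matrix $T=(t_{ab})$ and four vectors that define the matrix $M=T+{\bf u}_1{\bf v}_1^T+{\bf u}_2{\bf v}_2^T$.
\item[{\normalfont\scshape Output:}] a $2n\times2n$ matrix $H$ with $\lr(H)\le1$ and a polynomial $g$ such that $\chi_H=g\,\chi_M$.
\item[{\normalfont\scshape Computations:}]\mbox{}
\begin{enumerate}
\item Compute the matrix $W={\bf v}_1{\bf v}_2^T-{\bf v}_2{\bf v}_1^T$.
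\item Form
$$S=\begin{pmatrix}\Pi T^T\Pi&-\Pi W\\0&T\end{pmatrix},\qquad
{\bf a}=\begin{pmatrix}\Pi{\bf v}_1\\ {\bf u}_2\end{pmatrix},\qquad
{\bf b}=\begin{pmatrix}\Pi{\bf u}_1\\ {\bf v}_2\end{pmatrix}.$$
\item Output $H=S+{\bf a}{\bf b}^T$ and the coefficients of $g(w)=\prod_{a=1}^n(w-t_{aa})$.
\end{enumerate}
\end{description}
\end{algorithm}

The algorithm performs $O(n^2)$ arithmetic operations and no divisions. The matrix $S$ is upper triangular, and so $\lr(H)\le1$. To prove correctness, write $R=(wI-T)^{-1}$. Then
\begin{align*}
\frac{\chi_M(w)}{g(w)}&=(1-{\bf v}_1^TR{\bf u}_1)(1-{\bf v}_2^TR{\bf u}_2)-({\bf v}_2^TR{\bf u}_1)({\bf v}_1^TR{\bf u}_2)\\
&=1-{\bf u}_1^TR^T{\bf v}_1-{\bf v}_2^TR{\bf u}_2+{\bf u}_1^TR^TWR\,{\bf u}_2 .
\end{align*}
On the other hand,
$$(wI-S)^{-1}=\begin{pmatrix}\Pi R^T\Pi&-\Pi R^TWR\\0&R\end{pmatrix},$$
and so the same expression equals $1-{\bf b}^T(wI-S)^{-1}{\bf a}=\chi_H(w)/\chi_S(w)$. Since $\chi_S=g^2$, we obtain $\chi_H=g\,\chi_M$. Thus the spectrum of $H$ consists of the spectrum of $M$ and the $n$ known values $t_{11},\dots,t_{nn}$.

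\begin{theorem}\label{ththr} ({\em The Threshold at the Order $2n$.})
Consider the task of computing an $(N,1)$-representation of $\chi_M$ for a triangular plus rank-two $n\times n$ matrix $M$.

(i) Let $0<\delta\le1$, $n\ge1600/\delta^2$, and $n\le N\le(2-\delta)n$. Then every algorithm has cost at least $\frac16(\delta^2n/120)^\omega$, and $O(n^{\omega+\eta})$ arithmetic operations suffice for every $\eta>0$.

(ii) For $N=2n$, $O(n^2)$ arithmetic operations suffice.
\end{theorem}

\begin{proof}
The lower bound is Theorem \ref{thmain} for $\epsilon=\delta/2$. For the upper bound of part (i), append a zero diagonal block to the Frobenius form of $M$ and output $g(w)=w^{N-n}$. Algorithm \ref{algdbl} supports part (ii).
\end{proof}

\begin{remark}\label{regen} ({\rm Generic Inputs of Lower Rank Two.})
Suppose that $M$ is given by its entries, $n\ge4$, $\lr(M)\le2$, and its southwestern $2\times2$ block $E$ is nonsingular. Let $U$ consist of the first two columns of $M$, and let $V^T$ be $E^{-1}$ times its last two rows. Then $T=M-UV^T$ is upper triangular. Indeed, its first two columns and last two rows vanish. Any other entry $t_{ab}$ with $a>b$ is the Schur complement of $E$ in the submatrix of $M$ on the rows $a,n-1,n$ and the columns $1,2,b$, and this submatrix has rank 2. So Algorithm \ref{algdbl} applies to every such matrix after $O(n^2)$ operations.
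\end{remark}

\begin{remark}\label{reoth} ({\rm Other Ranks.})
For fixed $s>t$ and $\delta>0$, Theorem \ref{thmain} gives the bound $\Omega(n^\omega)$ for all orders $N\le(s/t-\delta)n$. We have proved that the constant $s/t$ is sharp only for $(s,t)=(2,1)$. We do not know the least order attainable in quadratic time in the other cases.
\end{remark}

\begin{thebibliography}{DLSW25}

\bibitem[B80]{B80} D. Bini, Relations between exact and approximate bilinear algorithms. Applications, {\em Calcolo} 17 (1980), 87--97.

\bibitem[B91]{B91} A. Borel, {\em Linear Algebraic Groups}, 2nd edition, Springer, 1991.

\bibitem[BCS97]{BCS97} P. B\"urgisser, M. Clausen, M. A. Shokrollahi, {\em Algebraic Complexity Theory}, Springer, 1997.

\bibitem[BKL91]{BKL91} P. B\"urgisser, M. Karpinski, T. Lickteig, Some computational problems in linear algebra as hard as matrix multiplication, {\em Computational Complexity} 1 (1991), 131--155.

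\bibitem[BR15]{BR15} D. A. Bini, L. Robol, Quasiseparable Hessenberg reduction of real diagonal plus low rank matrices and applications, arXiv:1501.07812.

\bibitem[BS83]{BS83} W. Baur, V. Strassen, The complexity of partial derivatives, {\em Theoretical Computer Science} 22 (1983), 317--330.

\bibitem[C26]{C26} X. Chen, Deterministic verification and computation of real matrix products have the same arithmetic exponent, arXiv:2611.34814.

\bibitem[DLSW25]{DLSW25} J. Demmel, H. Luo, R. Schneider, Y. Wang, Minimizing the arithmetic and communication complexity of Jacobi's method for eigenvalues and singular values: Part one, serial algorithms, arXiv:2506.03466.

\bibitem[EG99]{EG99} Y. Eidelman, I. Gohberg, On a new class of structured matrices, {\em Integral Equations and Operator Theory} 34 (1999), 293--324.

\bibitem[GR16]{GR16} L. Gemignani, L. Robol, Fast Hessenberg reduction of some rank structured matrices, arXiv:1612.04196.

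\bibitem[K80]{K80} T. Kailath, {\em Linear Systems}, Prentice-Hall, 1980.

\bibitem[LM16]{LM16} J. M. Landsberg, M. Micha{\l}ek, A $2n^2-\log_2(n)-1$ lower bound for the border rank of matrix multiplication, arXiv:1608.07486.

\bibitem[O26]{O26} OpenAI, An upper bound of 9/4 for the matrix multiplication exponent, preprint, github.com/openai/math, 2026.

\bibitem[P14]{P14} V. Y. Pan, Novel approach to real polynomial root-finding and matrix eigen-solving, arXiv:1404.6817.

\bibitem[S68]{S68} H. R. Schwarz, Tridiagonalization of a symmetric band matrix, {\em Numerische Mathematik} 12 (1968), 231--241.

\bibitem[S73]{S73} V. Strassen, Vermeidung von Divisionen, {\em J. Reine Angew. Math.} 264 (1973), 184--202.

\bibitem[S01]{S01} A. Storjohann, Deterministic computation of the Frobenius form, {\em Proc. 42nd IEEE Symposium on Foundations of Computer Science} (2001), 368--377.

\end{thebibliography}

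\end{document}
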